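\documentclass[12pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{lem}{Lemma}[section]
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]
\newcommand{\ud}{\,\mathrm{d}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\DeclareMathOperator{\diam}{diam}

\title{An elementary convergence proof for sparse residual trees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The sparse residual tree (SRT) of Xu and Luo approximates scattered data by least squares corrections on nested convex cells. Their main result bounds the error on a leaf by the residual at the data plus a term of algebraic order for Sobolev targets, and of exponential order for targets in Gaussian or inverse multiquadric native spaces. Its proof rests on two separate sampling theorems. We derive all three estimates directly from one univariate difference formula, with nodes $0,1,4,\dots,n^2$, and the mean value theorem. No polynomial reproduction, Markov inequality or covering of the domain is needed, and the exponential estimates use no Sobolev theory. The stability constant is independent of the depth of the tree and of the number of centers.
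\end{abstract}

\section{Introduction}
\label{s1}

A scattered data method sees its error only at the data sites, and a convergence theory has to control the error between them. For the sparse residual tree (SRT), an adaptive radial basis function method introduced by Xu and Luo \cite{XL}, this comes down to two questions:
\begin{itemize}
  \item How large can the coefficients along a branch of the tree become?
  \item How large can a function be on a leaf, given its values at the data and bounds on its higher derivatives?
\end{itemize}
The answers combine into the main result of \cite{XL}, the error estimate for SRTs. It is stated there for Sobolev spaces (Theorem 5.3 and Corollary 5.1), for Gaussians (Theorem 5.4) and for inverse multiquadrics (Theorem 5.5). We prove all of these, with the same orders and the same ranges of indices.

The second question is the harder one, and \cite{XL} answers it by quoting sampling inequalities. The inequality of Wendland and Rieger \cite{WR}, which builds on \cite{NWW}, uses local polynomial reproduction (obtained from Markov's inequality, norming sets and duality), a Bramble--Hilbert estimate, and a covering by star-shaped pieces; see \cite{Madych,ALT} for related proofs. The exponential inequalities of Rieger and Zwicknagl \cite{RZ} also require following the constants of such an argument as the order grows, and embedding the native spaces into Sobolev spaces of every order. These theorems hold on general domains. A leaf is convex, however, and this allows a much shorter route.

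The idea is as follows. If the data have fill distance $h$, then $\sup|u|$ exceeds the largest value of $|u|$ at the data by at most $Ch\sup|\nabla u|$. A one-sided difference formula bounds this excess by $\frac12\sup|u|$ plus a remainder of order $n+1$, and the half is moved to the left. With nodes at the squares $0,1,4,\dots,n^2$, the absolute sum of the weights is bounded independently of $n$, and the stencil fits in the leaf as long as $n^2h$ is small. Taking $n$ of order $h^{-1/2}$ gives both exponential estimates. Keeping $n$ fixed and shrinking the leaf to size $h$ gives the algebraic one.

The ingredients are classical. Lemma \ref{lem:1d} is an inequality of Landau--Gorny type \cite{Gorny}, and the weights in its proof are those of the usual central difference formulas. Absorbing one half is the norming set argument of \cite{JSW} and \cite[Chapter 3]{Wendland}, applied here to the function itself and not only to polynomials. Related Remez-type bounds for smooth functions appear in \cite{NSV,Yomdin}. Averaged Taylor polynomials come from \cite{DS,BS}, and localization at scale $h$ goes back at least to Duchon \cite{Duchon}. Our contribution is the short proof assembled from these ideas, together with the uniform stability bound.

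Section \ref{s2} fixes the notation and proves two standard calculus estimates, and section \ref{s3} recalls the tree. Stability, the sampling lemma and the error estimates are treated in section \ref{s4}. Section \ref{s5} concludes.

\section{Notation and Preliminaries}
\label{s2}

Let $\Omega\subset\R^d$ be a bounded convex domain and $X\subset\Omega$ a finite set with fill distance
\[
  h=\sup_{x\in\Omega}\min_{y\in X}|x-y|,
\]
where $|\cdot|$ is the Euclidean norm. Functions may be real or complex valued. We write $u_Y$ for the vector of values of $u$ on a finite set $Y$, and
\[
  [u]_{j,K}=\sup\big\{|\partial_{v_1}\cdots\partial_{v_j}u(x)|:
  x\in K,\ |v_1|=\dots=|v_j|=1\big\},\qquad [u]_{0,K}=\sup_K|u|.
\]
A set $K$ \emph{has shape} $(\rho,\lambda)$ if it is convex, contains a closed ball of radius $\rho>0$, and satisfies $\diam K\leqslant\lambda\rho$. Necessarily $\lambda\geqslant2$.

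The Sobolev seminorm is $|u|_{W_p^k(K)}=(\sum_{|\gamma|=k}\|D^\gamma u\|_{L_p(K)}^p)^{1/p}$. We use it under the condition
\begin{equation}\label{eq:index}
  1<p<\infty~\text{ and }~k>|\gamma|+d/p,\qquad\text{or}\qquad
  p=1~\text{ and }~k\geqslant|\gamma|+d.
\end{equation}
Restrictions of $C^\infty(\R^d)$ functions are dense in $W_p^k(\Omega)$, and under \eqref{eq:index} this space embeds continuously into $C^{|\gamma|}(\overline\Omega)$ \cite{AF}. The next lemma is the usual estimate for averaged Taylor polynomials \cite[Chapter 4]{BS}. It is needed only for the algebraic order.

\begin{lem}\label{lem:taylor}
Let $K$ have shape $(\rho,\lambda)$ and let $u\in C^\infty(\R^d)$. There is a polynomial $P$ of degree less than $k$ such that, for every $\gamma$ satisfying \eqref{eq:index},
\[
  \sup_K|D^\gamma(u-P)|\leqslant
  C(d,k,p,\lambda)\,\rho^{k-|\gamma|-d/p}\,|u|_{W_p^k(K)}.
\]
\end{lem}
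\begin{proof}
Let $B\subset K$ be the ball of radius $\rho$, and let $P$ be the average over $z\in B$ of the Taylor polynomial of $u$ at $z$ of degree $k-1$. Put $m=k-|\gamma|$ and $V=\sum_{|\gamma'|=k}|D^{\gamma'}u|$. For $x\in K$, Taylor's formula for $D^\gamma u$ and the substitution $y=x+t(z-x)$ give
\begin{align*}
  |D^\gamma(u-P)(x)|
  &\leqslant C\rho^{-d}\int_0^1\!\!\int_B t^{m-1}|z-x|^m\,V(x+t(z-x))\ud z\ud t\\
  &\leqslant C\rho^{-d}\int_K|y-x|^mV(y)\int_{|y-x|/(\lambda\rho)}^\infty
  \frac{\ud t}{t^{d+1}}\ud y
  \leqslant C\int_K|y-x|^{m-d}V(y)\ud y.
\end{align*}
Now apply H\"older's inequality. By \eqref{eq:index}, the norm of $|\cdot-x|^{m-d}$ in $L_{p'}(K)$, where $1/p+1/p'=1$, is at most $C\rho^{m-d/p}$.
\end{proof}

The kernel $\phi_\delta$ is either the Gaussian $e^{-\delta^2|x|^2}$ or the inverse multiquadric $(\delta^{-2}+|x|^2)^{-\beta}$ with $\beta>d/2$. Thus $\phi_\delta(x)=\phi_\delta(0)\psi(\delta x)$, where $\psi=\phi_1$ takes values in $(0,1]$. As in \cite{XL}, the native space $\cN_\delta(\R^d)$ has the norm
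\[
  \|f\|_{\cN_\delta(\R^d)}=\Big(\int_{\R^d}\frac{|\hat f(\xi)|^2}{w_\delta(\xi)}\ud\xi\Big)^{1/2},
\]
where, in the two cases respectively,
\[
  w_\delta(\xi)=e^{-|\xi|^2/(4\delta^2)},\qquad
  w_\delta(\xi)=\frac{2^{1-\beta}}{\Gamma(\beta)}(\delta|\xi|)^{\beta-d/2}
  K_{d/2-\beta}(|\xi|/\delta).
\]
The space $\cN_\delta(\Omega)$ consists of the restrictions to $\Omega$, and each of its elements has an extension to $\R^d$ with the same norm. The weight $w_\delta$ is a positive multiple of $\hat\phi_\delta$, so it is bounded. Set $\sigma=\frac12$ for the Gaussian and $\sigma=1$ for the inverse multiquadric. Since the Bessel function $K_{d/2-\beta}(t)$ is $O(e^{-t})$ as $t\to\infty$, in both cases
\[
  J=\int_{\R^d}\exp\Big(2\big(\tfrac{|\xi|}{3\delta}\big)^{1/\sigma}\Big)\,
  w_\delta(\xi)\ud\xi<\infty.
\]
In particular $w_\delta$ is integrable, and so $\psi(\delta\,\cdot)\in\cN_\delta(\R^d)$.

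\begin{lem}\label{lem:native}
Every $f\in\cN_\delta(\R^d)$ is smooth, and
$[f]_{j,\R^d}\leqslant\sqrt J\,(3\delta j^\sigma)^j\,\|f\|_{\cN_\delta(\R^d)}$ for all $j\geqslant1$.
\end{lem}
\begin{proof}
By Fourier inversion, $[f]_{j,\R^d}\leqslant\int|\xi|^j|\hat f(\xi)|\ud\xi$. For $t\geqslant0$ we have $t^{j/\sigma}\leqslant j!\exp(t^{1/\sigma})$, and hence $t^j\leqslant j^{\sigma j}\exp(t^{1/\sigma})$. Take $t=|\xi|/(3\delta)$ and use the Cauchy--Schwarz inequality.
\end{proof}

\section{Sparse residual tree}
\label{s3}

We work in the setting of \cite[section 5.1]{XL}. A branch of an SRT consists of convex cells $\Omega=\Omega_0\supset\dots\supset\Omega_{L-1}$, data sets $X_i=X\cap\Omega_i$ of sizes $N_i$, shape parameters $\delta_0<\dots<\delta_{L-1}$, and centers $\chi_{i1},\dots,\chi_{im_i}\in X_i$. The matrices
\[
  \Phi_i=\big(\phi_{\delta_i}(x-\chi_{ij})\big)_{x\in X_i,\ 1\leqslant j\leqslant m_i}
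\]
have full column rank. Starting from $r_0=f$, level $i$ computes the least squares fit
\[
  s_i(x)=\sum_{j=1}^{m_i}a_{ij}\,\psi\big(\delta_i(x-\chi_{ij})\big)
\]
to $r_i$ on $X_i$, and sets $r_{i+1}=r_i-s_i$. On the leaf $\Omega_*=\Omega_{L-1}$, with data $X_*=X_{L-1}$, the prediction is $s=\sum_is_i$ and the error is $r_L=f-s$. On $X_i$, both $s_i$ and $r_{i+1}$ are orthogonal projections of $r_i$. Since the sets $X_i$ decrease,
\begin{equation}\label{eq:proj}
  \|(s_i)_{X_i}\|_2\leqslant\|(r_i)_{X_i}\|_2\leqslant\|f_X\|_2.
\end{equation}

The algorithm \cite[sections 3.3 and 3.4]{XL} has fixed working parameters, among them $\omega_1\geqslant1$ and $\omega_3\in(0,1)$. We use three of its rules.
\begin{enumerate}
  \item[(R1)] Cells are split at the median, so $N_{i+1}\leqslant\lceil N_i/2\rceil\leqslant\frac23N_i$.
  \item[(R2)] The shape parameter satisfies $\delta_i^2\max_{x\in X_i}|x-\overline{X_i}|^2=-\log\omega_3$, where $\overline{X_i}$ is the mean of $X_i$. Hence $\delta_i\diam X_i\leqslant\Delta:=2\sqrt{-\log\omega_3}$.
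  \item[(R3)] The estimated condition number of each refinement is at most $\omega_1$. That is, the triangular QR factor of $\Phi_i$ satisfies $\max_l|R_{ll}|\leqslant\omega_1\min_l|R_{ll}|$.
\end{enumerate}

Let $\tau_i$ be the smallest singular value of $\Phi_i$, and put
\[
  \tau=\min_i\tau_i,\qquad C_{\cN}=\phi_{\delta_{L-1}}(0).
\]
Thus $C_\cN=1$ for Gaussians and $C_\cN=\delta_{L-1}^{2\beta}$ for inverse multiquadrics. A leaf without interior is a null set, on which there is nothing to estimate. We therefore fix $\rho$ and $\lambda$ such that $\Omega_*$ has shape $(\rho,\lambda)$.

\section{Theory}
\label{s4}

\subsection{Stability properties}

The error estimates need only one fact about the tree.

\begin{thm}\label{thm:stab}
There is a constant $C_S$, depending only on $d$, $\psi$, $\omega_1$ and $\omega_3$, such that
\[
  S:=\sum_{i,j}|a_{ij}|\leqslant C_S\,C_\cN\,\tau^{-1}\|f_X\|_2.
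\]
\end{thm}
\begin{proof}
Fix $i$ and factor $\Phi_i/(\phi_{\delta_i}(0)\sqrt{N_i})=QR$. By (R2), the columns of this matrix have norms between $\psi_{\min}=\min_{|x|\leqslant\Delta}\psi(x)$ and $1$. So all entries of $R$ have modulus at most $1$, and $|R_{11}|\geqslant\psi_{\min}$. By (R3), every $|R_{ll}|$ is at least $\eta=\psi_{\min}/\omega_1$. Since $|R_{ll}|$ is the distance from column $l$ to the span of the earlier columns,
\[
  \eta\leqslant[\psi]_{1,\R^d}\,|\delta_i\chi_{il}-\delta_i\chi_{ij}|\qquad(j<l).
\]
The points $\delta_i\chi_{ij}$ are thus uniformly separated in a set of diameter at most $\Delta$, which bounds their number $m_i$. Cramer's rule now bounds $R^{-1}$. With a constant $c=c(d,\psi,\omega_1,\omega_3)$, and by \eqref{eq:proj}, the vector $a_i=(a_{ij})_j$ satisfies
\begin{equation}\label{eq:level}
  \|a_i\|_1\leqslant c\|Ra_i\|_2=cN_i^{-1/2}\|(s_i)_{X_i}\|_2
  \leqslant cN_i^{-1/2}\|f_X\|_2.
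\end{equation}
By (R1), $\sum_iN_i^{-1/2}\leqslant6N_{L-1}^{-1/2}$. Finally, $\tau_{L-1}$ is at most the norm of a column of $\Phi_{L-1}$, so $\tau\leqslant C_\cN\sqrt{N_{L-1}}$.
\end{proof}

\begin{rem}
This replaces Theorems 5.1 and 5.2 of \cite{XL}. The orthogonality argument given there controls a sum of squares of coefficients. Passing from it to $S$ costs factors that depend on $L$ and the $m_i$, and (R1)--(R3) serve only to remove them. If such factors are acceptable, \eqref{eq:proj} alone gives the inequality with $C_S=\sum_i\sqrt{m_i}$.
\end{rem}

\begin{rem}
Like the theorems of \cite{XL}, ours are formulated for fits on all of $X_i$. Suppose instead that level $i$ is fitted on a subsample $Y_i\subset X_i$ containing its centers, and that $\Phi_i$, (R2) and (R3) refer to $Y_i$. Then \eqref{eq:level} becomes
\[
  \|a_i\|_1\leqslant c\,(\#Y_i)^{-1/2}\|(r_i)_{Y_i}\|_2\leqslant
  c\Big(C_\cN\tau^{-1}\|f_X\|_2+\sum_{l<i}\|a_l\|_1\Big).
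\]
So Theorems \ref{thm:sob} and \ref{thm:exp} below remain true, with the depth-dependent constant $C_S=(1+c)^L$.
\end{rem}

\subsection{A sampling lemma for convex cells}

We begin with the difference formula.

\begin{lem}\label{lem:1d}
If $n\geqslant1$ and $g\in C^{n+1}[0,n^2]$, then
$|g'(0)|\leqslant7\|g\|_\infty+n!\,\|g^{(n+1)}\|_\infty$.
\end{lem}
\begin{proof}
After multiplying by a unimodular constant and taking the real part, we may assume that $g$ is real. The difference quotient
\[
  H(t)=\frac{g(t)-g(0)}{t}=\int_0^1g'(yt)\ud y
\]
satisfies $H(0)=g'(0)$, $|H(j^2)|\leqslant2\|g\|_\infty/j^2$ and $\|H^{(n)}\|_\infty\leqslant\|g^{(n+1)}\|_\infty$. Interpolate $H$ at $1,4,\dots,n^2$ and evaluate at $0$. Lagrange's formula with remainder gives
\[
  \Big|H(0)-\sum_{j=1}^n\mu_jH(j^2)\Big|\leqslant\frac{(n!)^2}{n!}\|H^{(n)}\|_\infty,
\]
where
\[
  |\mu_j|=\prod_{1\leqslant i\leqslant n,\ i\neq j}\frac{i^2}{|i-j|\,(i+j)}
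  =\frac{2\,(n!)^2}{(n-j)!\,(n+j)!}\leqslant2.
\]
It remains to note that $4\sum_jj^{-2}<7$.
\end{proof}

The next lemma is the only place where the density of the data enters. Its $h$ is the fill distance of $X$ in the whole of $\Omega$.

\begin{lem}\label{lem:samp}
Let $K\subset\Omega$ have shape $(\rho,\lambda)$, and let $n\geqslant1$ be an integer with $14\lambda n^2h\leqslant\rho$. For $u\in C^\infty(\R^d)$ put $b_j=(\lambda h)^j[u]_{j,K}$. Then, for every integer $\ell\geqslant0$,
\[
  b_\ell\leqslant2\|u_{X\cap K}\|_\infty+E,\qquad\text{where}\quad
  E=n!\,(14\lambda)^{n+1}\max_{0\leqslant j\leqslant\ell}b_{n+1+j}.
\]
\end{lem}
\begin{proof}
Let $B\subset K$ be the closed ball of radius $\rho$, let $x\in K$, and put $\varepsilon=\|u_{X\cap K}\|_\infty$. The set $x+\frac h\rho(B-x)$ is a closed ball of radius $h$ inside $K$, so it contains a point of $X$. This point is within distance $\lambda h$ of $x$, and the mean value inequality gives
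\begin{equation}\label{eq:mv}
  b_0\leqslant\varepsilon+b_1.
\end{equation}

Let $U=\partial_{v_1}\cdots\partial_{v_j}u$ with unit vectors $v_i$, and let $\zeta=14\lambda h/\rho$. For $z\in B$ and $0\leqslant t\leqslant n^2$, the point $x+t\zeta(z-x)$ lies in $K$, because $n^2\zeta\leqslant1$. Also $\zeta|z-x|\leqslant14\lambda^2h$. Lemma \ref{lem:1d} for $g(t)=U(x+t\zeta(z-x))$ yields
\[
  \zeta\,|(z-x)\cdot\nabla U(x)|\leqslant
  7[u]_{j,K}+n!\,(14\lambda^2h)^{n+1}[u]_{n+1+j,K}.
\]
Every vector of length $\rho$ is half the difference of two vectors $z-x$ with $z\in B$. So the right side also bounds $\zeta\rho\,[u]_{j+1,K}=14\lambda h\,[u]_{j+1,K}$. Multiplying by $(\lambda h)^j$, we get $14b_{j+1}\leqslant7b_j+E$ for $j\leqslant\ell$, and in particular
\begin{equation}\label{eq:half}
  b_{j+1}\leqslant\tfrac12(b_j+E),\qquad0\leqslant j\leqslant\ell.
\end{equation}
The case $j=0$ and \eqref{eq:mv} give $b_0\leqslant2\varepsilon+E$. By \eqref{eq:half}, this bound passes from each $b_j$ to $b_{j+1}$.
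\end{proof}

\subsection{Error estimates for SRTs}

With $n$ fixed, we obtain Theorem 5.3 of \cite{XL}.

\begin{thm}\label{thm:sob}
Let $f\in W_p^k(\Omega)$, let \eqref{eq:index} hold, and let $1\leqslant q\leqslant\infty$. If $h\leqslant\rho/(14\lambda k^2)$, then
\[
  \|D^\gamma r_L\|_{L_q(\Omega_*)}\leqslant
  C\Big[h^{k-|\gamma|-(\frac dp-\frac dq)_+}
  \big(|f|_{W_p^k(\Omega)}+C_W\tau^{-1}\|f_X\|_2\big)
  +h^{-|\gamma|}\|(r_L)_{X_*}\|_\infty\Big].
\]
Here $(t)_+=\max(t,0)$, $C_W=C_\cN\,\delta_{L-1}^{k-d/p}|\psi|_{W_p^k(\R^d)}$, and $C$ depends only on $d,k,p,q,\lambda$, the volume $|\Omega|$ and $C_S$.
\end{thm}
\begin{proof}
Put $\ell=|\gamma|$. We claim that every $u\in W_p^k(\Omega)$ satisfies
\begin{equation}\label{eq:sob}
  \|D^\gamma u\|_{L_q(\Omega_*)}\leqslant
  Ch^{k-\ell-(\frac dp-\frac dq)_+}|u|_{W_p^k(\Omega_*)}
  +2|\Omega_*|^{1/q}h^{-\ell}\|u_{X_*}\|_\infty.
\end{equation}
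By density we may assume $u\in C^\infty(\R^d)$. For $x\in\Omega_*$, shrink the leaf towards $x$:
\[
  K=x+\frac{14\lambda k^2h}{\rho}\,(\Omega_*-x)\subset\Omega_*.
\]
This set contains $x$ and has shape $(14\lambda k^2h,\lambda)$. Take $P$ from Lemma \ref{lem:taylor} on $K$, and apply Lemma \ref{lem:samp} to $P$ with $n=k$. Then $E=0$, so
\[
  |D^\gamma P(x)|\leqslant2h^{-\ell}\|P_{X\cap K}\|_\infty
  \leqslant2h^{-\ell}\Big(\|u_{X_*}\|_\infty+\sup_K|u-P|\Big).
\]
Estimating $u-P$ and $D^\gamma(u-P)$ by Lemma \ref{lem:taylor}, we find
\[
  |D^\gamma u(x)|\leqslant2h^{-\ell}\|u_{X_*}\|_\infty+Ch^{k-\ell-d/p}F(x),
\]
where $F(x)$ is the $W_p^k$ seminorm of $u$ on $\{y\in\Omega_*:|y-x|\leqslant14\lambda^2k^2h\}$. Clearly $F\leqslant|u|_{W_p^k(\Omega_*)}$, and Fubini's theorem gives $\|F\|_{L_p(\Omega_*)}\leqslant Ch^{d/p}|u|_{W_p^k(\Omega_*)}$. By H\"older's inequality,
\[
  \|F\|_{L_q(\Omega_*)}\leqslant Ch^{d/\max(p,q)}|u|_{W_p^k(\Omega_*)},
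\]
which proves \eqref{eq:sob}.

Now take $u=f-s$. Since $k\geqslant d/p$, scaling and Theorem \ref{thm:stab} give
\[
  |s|_{W_p^k(\R^d)}\leqslant\delta_{L-1}^{k-d/p}|\psi|_{W_p^k(\R^d)}\,S
  \leqslant C_SC_W\tau^{-1}\|f_X\|_2.\qedhere
\]
\end{proof}

The kernel appears only in the last line, so Corollary 5.1 of \cite{XL} follows as well.

\begin{cor}
Suppose that level $i$ uses arbitrary basis functions $g_{ij}\in W_p^k(\Omega)$, with $\Phi_i=(g_{ij}(x))_{x\in X_i,\,j}$ of full column rank. Then Theorem \ref{thm:sob} holds with $C_W=\sum_{i,j}|g_{ij}|_{W_p^k(\Omega)}$ and $C_S=1$.
\end{cor}
\begin{proof}
By \eqref{eq:proj}, every coefficient has modulus at most $\tau^{-1}\|f_X\|_2$. Apply \eqref{eq:sob} to $f-s$.
\end{proof}

With $n$ of order $h^{-1/2}$, we obtain Theorems 5.4 and 5.5 of \cite{XL} together.

\begin{thm}\label{thm:exp}
Let $\delta\geqslant\delta_{L-1}$, $\gamma\in\mathbb{N}_0^d$ and $1\leqslant q\leqslant\infty$. There are $C,h_0>0$ such that, for $h\leqslant h_0$ and $f\in\cN_\delta(\Omega)$,
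\[
  \|D^\gamma r_L\|_{L_q(\Omega_*)}\leqslant
  \mathcal E(h)\big(\|f\|_{\cN_\delta(\Omega)}+C_\cN\tau^{-1}\|f_X\|_2\big)
  +2|\Omega_*|^{1/q}h^{-|\gamma|}\|(r_L)_{X_*}\|_\infty,
\]
where
\[
  \mathcal E(h)=
  \begin{cases}
    e^{C\log(h)/\sqrt h} & \text{for Gaussians, with } C=C(\rho,\lambda),\\
    e^{-C/\sqrt h} & \text{for inverse multiquadrics, with } C=C(\rho,\lambda,\delta).
  \end{cases}
\]
The threshold $h_0$ depends only on $d,q,\gamma,\rho,\lambda$, the kernel $\phi_\delta$ and $C_S$.
\end{thm}
\begin{proof}
Extend $f$ to $\R^d$ with the same norm. Put $\ell=|\gamma|$ and $A=\|f\|_{\cN_\delta(\Omega)}+C_\cN\tau^{-1}\|f_X\|_2$. Since $\delta_i\leqslant\delta$, we have $[s]_{j,\R^d}\leqslant S\,[\psi(\delta\,\cdot)]_{j,\R^d}$. Lemma \ref{lem:native}, applied to $f$ and to $\psi(\delta\,\cdot)$, and Theorem \ref{thm:stab} therefore give
\[
  [r_L]_{j,\R^d}\leqslant cA\,(3\delta j^\sigma)^j\qquad(j\geqslant1),
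\]
where $c$ depends only on $d$, $\phi_\delta$ and $C_S$.

Let $0<\nu\leqslant\nu_0:=\sqrt{\rho/(14\lambda)}$ and $n=\lfloor\nu/\sqrt h\rfloor$, with $h$ so small that $n>\ell$. Apply Lemma \ref{lem:samp} to $r_L$ on $\Omega_*$. The terms $b_j$ occurring in $E$ have $n+1\leqslant j\leqslant2n$, so $b_j\leqslant cA(6\delta\lambda hn^\sigma)^j$. Suppose that
\[
  \theta:=84\,\delta\lambda^2h\,n^{1+\sigma}\leqslant1.
\]
Then also $6\delta\lambda hn^\sigma\leqslant1$, and $n!\leqslant n^{n+1}$ gives $E\leqslant cA\theta^{n+1}\leqslant cA\theta^{\nu/\sqrt h}$. Hence
\begin{equation}\label{eq:exp}
  \|D^\gamma r_L\|_{L_q(\Omega_*)}\leqslant|\Omega_*|^{1/q}h^{-\ell}
  \Big(cA\,\theta^{\nu/\sqrt h}+2\|(r_L)_{X_*}\|_\infty\Big).
\end{equation}

For Gaussians take $\nu=\nu_0$. Then $\theta\leqslant84\delta\lambda^2\nu^{3/2}h^{1/4}$, which is at most $1$ for small $h$. The logarithm of the coefficient of $A$ in \eqref{eq:exp} is at most $(\nu/4+o(1))\log(h)/\sqrt h$ as $h\to0$, so $C=\nu/5$ works.

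For inverse multiquadrics take $\nu=\min\{\nu_0,(84e\delta\lambda^2)^{-1/2}\}$. Then $\theta\leqslant1/e$, and the same logarithm is at most $-(\nu+o(1))/\sqrt h$, so $C=\nu/2$ works.
\end{proof}

\begin{rem}
The lists of dependencies in \cite{XL} do not mention the kernel, which has to be regarded as fixed. Indeed, take $x_0\in\Omega\setminus X$, and let $f$ be $\psi(\delta(\cdot-x_0))$ minus its $\phi_\delta$-interpolant on $X$. Then $f_X=0$, so $s=0$. As $\delta\to\infty$ we have $f(x_0)\to1$ and $\|f\|_{\cN_\delta(\Omega)}\to0$. No estimate of this form can therefore be uniform in $\delta$.
\end{rem}

\section{Conclusions}
\label{s5}

The algebraic and exponential error estimates for sparse residual trees follow from a bound on the sum of the coefficients and the two inequalities \eqref{eq:mv} and \eqref{eq:half}. The exponent $1/\sqrt h$ appears because a stencil whose length is of order $n^2h$ must fit inside the leaf. As in \cite{XL}, the estimates require $h$ to be small relative to the leaf, and they contain the residual at the data, which the algorithm monitors. The separate statements of \cite{XL} on forests and on complexity have not been considered here.

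\end{document}
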